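# A Short Proof of the Representation Theorem for Fixed Point Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genkin and Muchnik proved that a non-decreasing, point-independent dissimilarity between elements and subsets is ultrametric exactly when it is obtained by maximizing a set function over intervals of subsets. Their description of fixed point clusters rests on this theorem. We prove it by choosing one minimal subset and applying the ultrametric inequality to it. The quasi-concavity, the greatest maximizer and the elimination sequence of the original proof are not needed. The same argument yields an identity for dissimilarities that are not monotone. Complete proofs are also given for the description of the clusters, their existence, and the hierarchies they form.

**Keywords.** Fixed points; Ultrametric inequality; Monotone systems; Quasi-concave set functions; Overlapping clusters.

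## 1. Introduction

A cluster may be described locally, by saying which objects are close to it, or globally, by saying which configurations it must not contain. Genkin and Muchnik (1993) showed that an ultrametric inequality allows one to pass from the first description to the second. The purpose of this paper is to make that passage short.

Let $U$ be a finite nonempty set, and write $A+x=A\cup\{x\}$ and $A-x=A\setminus\{x\}$. An *element-set dissimilarity* (ESD) is a real function $\pi(x,A)$ of $x\in U$ and $A\subseteq U$. For real $t$, a set $A$ is a *$t$-cluster* if

$$\pi(x,A)\le t\quad\text{for all }x\in A, \tag{1.1a}$$

$$\pi(x,A)>t\quad\text{for all }x\in U\setminus A. \tag{1.1b}$$

Thus the $t$-clusters are the fixed points of $A\mapsto\{x:\pi(x,A)\le t\}$. A set satisfying (1.1a) will be called *$t$-compact*.

We refer to the propositions of Genkin and Muchnik as GM 3.2, GM 3.3, and so on. Their paper labels no statement as a theorem. We take its main result to be the representation theorem GM 3.2, which has the longest proof and from which the description of clusters (GM 3.3 and 3.4) is derived.

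The setting is the theory of monotone systems of Mullat (1976, 1977), in which a monotone ESD generates a quasi-concave set function. The reverse construction is due to Malishevski (1986, 1998). This duality was developed by Kempner, Mirkin, and Muchnik (1997) and by Kempner and Levit (2010). The latter paper shows that passing from an ESD to its set function and back can only decrease the ESD, and may do so strictly. GM 3.2 says exactly when nothing is lost, and the original proof is the only one known to us.

That proof starts with a lemma on deleting an element. It then uses quasi-concavity to obtain a greatest maximizer of the set function, builds a greedy elimination sequence, and shows that the sequence passes through this maximizer. Finally it applies the lemma along two stretches of the sequence. We take instead a *minimal* set on which the *ESD* has the required value. Only the inference underlying the deletion lemma remains, and it occupies the line (2.5) below.

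Choosing a minimal set is a classical device: it is how the Mac Lane–Steinitz exchange property produces circuits in a matroid (see Oxley 2011, §1.4). Bérczi, Boros, and Makino (2023) use a related exchange condition to characterize closure operators generated by hypergraphs. Our observation is that ultrametricity is itself an exchange property, so that the device applies. No result of any of these works is assumed below.

Section 2 contains the proof of the representation theorem. Section 3 deduces the description of clusters and quasi-cores. Section 4 treats existence and hierarchies, and Section 5 is a summary.

## 2. Ultrametric ESD's and Set Functions

An ESD is *non-decreasing* if $A\subseteq B$ implies $\pi(x,A)\le\pi(x,B)$ for all $x$. It is *point-independent* if $\pi(x,A+x)=\pi(x,A-x)$ for all $x$ and $A$. It is *ultrametric* if

$$\pi(x,A+y)\le\max\{\pi(x,A),\pi(y,A)\}\quad\text{for all }A\subseteq U,\ x\in A,\ y\in U. \tag{2.1}$$

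A *set function* is a real function on the nonempty subsets of $U$. An ESD $\pi$ generates the set function

$$F_\pi(X)=\min_{y\in X}\pi(y,X), \tag{2.2}$$

and a set function $F$ generates the ESD

$$\pi_F(x,A)=\max\{F(X):x\in X\subseteq A+x\}. \tag{2.3}$$

It is clear from (2.3) that $\pi_F$ is non-decreasing and point-independent.

**Proposition 2.1** (representation theorem, GM 3.2). *A non-decreasing point-independent ESD $\pi$ equals $\pi_F$ for some set function $F$ iff it is ultrametric. In that case one may take $F=F_\pi$.*

*Proof.* Let $\pi$ be ultrametric and $F=F_\pi$. Fix $x$ and $A$. Every $X$ with $x\in X\subseteq A+x$ satisfies

$$F(X)\le\pi(x,X)\le\pi(x,A+x)=\pi(x,A). \tag{2.4}$$

Among these sets choose $X$ minimal subject to $\pi(x,X)=\pi(x,A)$; the set $A+x$ is a candidate. For each $y\in X-x$, minimality and (2.1) give

$$\pi(x,X-y)<\pi(x,X)\le\max\{\pi(x,X-y),\pi(y,X-y)\}. \tag{2.5}$$

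Hence $\pi(x,X)\le\pi(y,X-y)\le\pi(y,X)$. So the minimum in (2.2) is attained at $x$, and $F(X)=\pi(x,X)=\pi(x,A)$. With (2.4), this proves $\pi=\pi_F$.

Conversely, let $\pi=\pi_F$, $x\in A$ and $y\in U$. Then $\pi(x,A+y)=F(X)$ for some $X$ with $x\in X\subseteq A+y$. By (2.3), $F(X)\le\pi(x,A)$ if $y\notin X$, and $F(X)\le\pi(y,A)$ if $y\in X$. This is (2.1). ■

The converse is essentially the argument of Genkin and Muchnik; the simplification lies in the first half. For later use, note that (2.4) does not require ultrametricity, and that for $x\in A$ the first half does not require point-independence.

To interpret the proof, fix $t$ and say that $x$ *depends on* $A$ when $\pi(x,A)>t$. For a point-independent ESD, (2.1) says that if $x$ depends on $A+y$ but not on $A$, then $y$ depends on $A+x$. This is the exchange property, and $X$ plays the part of a circuit through $x$. The dependence need not be transitive, so in general there is no underlying matroid.

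For example, let $\pi(x,A)=\max_{y\in A+x}d_{xy}$, where $d$ is symmetric, zero on the diagonal and positive elsewhere. If $A-x\ne\emptyset$, the set $X$ consists of $x$ and one element of $A$ farthest from it.

Since the argument avoids quasi-concavity, it also applies without monotonicity.

**Proposition 2.2.** *Let $\pi$ be any ultrametric point-independent ESD, and $F=F_\pi$. Then for all $x$ and $A$,*

$$\pi_F(x,A)=\max\{\pi(x,X):x\in X\subseteq A+x\}.$$

*Proof.* The left side is at most the right, since $F(X)\le\pi(x,X)$. Let $X$ be a minimal set attaining the maximum on the right. Then (2.5) holds for every $y\in X-x$, so $\pi(x,X)\le\pi(y,X-y)=\pi(y,X)$. Thus $F(X)=\pi(x,X)$. ■

## 3. Quasi-Cores and $t$-clusters

A set function is *quasi-concave* if $F(X\cup Y)\ge\min\{F(X),F(Y)\}$ for all nonempty $X$ and $Y$. The proof of the next statement was only sketched by Genkin and Muchnik. Its first paragraph below is the known duality argument (see Kempner and Levit 2010, Theorems 2.5 and 2.7).

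**Proposition 3.1** (GM 3.3). *Let $F$ be quasi-concave. The class of non-decreasing point-independent ESD's $\pi$ with $F_\pi=F$ has $\pi_F$ as its pointwise least member and as its only ultrametric member.*

*Proof.* Let $A\ne\emptyset$. For each $x\in A$ choose $X_x$ with $x\in X_x\subseteq A$ and $F(X_x)=\pi_F(x,A)\ge F(A)$. These sets have union $A$, so $F(A)\ge\min_{x\in A}F(X_x)$. Hence $F(A)=\min_{x\in A}\pi_F(x,A)$, and $\pi_F$ belongs to the class. It is least by (2.4).

By Proposition 2.1, $\pi_F$ is ultrametric, and every ultrametric member equals $\pi_F$. ■

Call a nonempty set $X$ *$t$-sparse* if $F(X)>t$. The minimal $t$-sparse sets are the *least quasi-cores of level $t$*. A set contains one of them iff it has a $t$-sparse subset.

**Proposition 3.2** (GM 3.4). *Let $\pi$ be non-decreasing and $F=F_\pi$. Then:*

(i) *no $t$-cluster contains a least quasi-core of level $t$;*

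(ii) *if $\pi$ is also ultrametric and point-independent, the $t$-compact sets are exactly those containing no least quasi-core of level $t$, and the $t$-clusters are exactly the maximal $t$-compact sets.*

*Proof.* If $A$ is a $t$-cluster and $x\in X\subseteq A$, then $F(X)\le\pi(x,X)\le\pi(x,A)\le t$. This proves (i).

In case (ii), Proposition 2.1 gives

$$\pi(x,A)>t\iff\text{some $t$-sparse $X$ satisfies }x\in X\subseteq A+x. \tag{3.1}$$

So (1.1a) says that $A$ has no $t$-sparse subset. For such an $A$, every $t$-sparse subset of $A+x$ contains $x$, and therefore

$$A+x\text{ is $t$-compact}\iff\pi(x,A)\le t. \tag{3.2}$$

Thus (1.1b) says that no one-element extension of $A$ is $t$-compact. Since subsets of $t$-compact sets are $t$-compact, this means that $A$ is maximal. ■

Genkin and Muchnik use the elimination sequence once more, to study greatest quasi-cores. It can be avoided there too. A nonempty set $\Gamma$ is a *greatest quasi-core* if it contains every $X$ with $F(X)\ge F(\Gamma)$. By this definition such sets form a chain $\Gamma_1\supset\dots\supset\Gamma_p$, along which $F$ strictly increases. Put $\Gamma_{p+1}=\emptyset$.

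**Proposition 3.3** (GM 3.5). *Let $\pi$ be non-decreasing and ultrametric, $F=F_\pi$, and $x\in\Gamma_i$. Then $\pi(x,\Gamma_i)=\pi(x,U)$. If $x\notin\Gamma_{i+1}$, this value equals $F(\Gamma_i)$.*

*Proof.* As $x\in U$, the first half of the proof of Proposition 2.1 supplies a set $X\ni x$ with

$$F(X)=\pi(x,U)\ge\pi(x,\Gamma_i)\ge F(\Gamma_i).$$

Hence $X\subseteq\Gamma_i$, and so $\pi(x,\Gamma_i)\ge\pi(x,X)\ge F(X)$. This proves the first claim.

Suppose $F(X)>F(\Gamma_i)$, and let $\Gamma$ be the union of all $Y$ with $F(Y)\ge F(X)$. Each $z\in\Gamma$ lies in such a $Y$, so $\pi(z,\Gamma)\ge\pi(z,Y)\ge F(X)$. Therefore $F(\Gamma)\ge F(X)>F(\Gamma_i)$. It follows that $\Gamma$ is a greatest quasi-core and $x\in\Gamma\subseteq\Gamma_{i+1}$. ■

## 4. Existence and Hierarchies of $t$-clusters

For completeness we prove the other principal statements of the theory. An ESD is *non-increasing* if its negative is non-decreasing. It is *weak decreasing* if it is ultrametric and $\pi(x,A+x)\le\pi(x,A-x)$ for all $x$ and $A$. Every non-increasing ESD is weak decreasing. An ESD is *integrable* if $\pi(x,A)=f(A+x)-f(A-x)$ for some real function $f$ on all subsets of $U$.

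The original existence proofs are already short. The following proof only merges them into one extremal argument.

**Proposition 4.1** (GM 2.1, 2.4, 2.5). *A non-increasing, weak decreasing or integrable ESD has a $t$-cluster for every $t$. In the first two cases every $t$-compact set, and hence every $s$-cluster with $s\le t$, lies in a $t$-cluster.*

*Proof.* It suffices to find a nonempty family $\mathcal K$ of $t$-compact sets such that $A\in\mathcal K$, $y\notin A$ and $\pi(y,A)\le t$ imply $A+y\in\mathcal K$. Every maximal member of $\mathcal K$ is then a $t$-cluster.

If $\pi$ is weak decreasing, take all $t$-compact sets, among which is $\emptyset$. For $A$ and $y$ as above, (2.1) gives $\pi(x,A+y)\le t$ for $x\in A$, and also $\pi(y,A+y)\le\pi(y,A)\le t$.

If $\pi$ is integrable, take all minimizers of $g(A)=f(A)-t|A|$. The identity $g(A+x)-g(A-x)=\pi(x,A)-t$ gives $t$-compactness when applied to $x\in A$, and gives $A+y\in\mathcal K$ when applied to $x=y$. ■

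A non-decreasing weak decreasing ESD is point-independent, so Proposition 3.2(ii) applies to it. Item (i) below says that its clusters form a *generalized dendrogram*.

**Proposition 4.2** (GM 4.1–4.3). *Let $\pi$ be non-decreasing and weak decreasing. Then:*

(i) *for each $t$, $t$-clusters exist, none contains another, and each lies in a $t'$-cluster for every $t'>t$;*

(ii) *the $t$-clusters cover $U$ for all $t\ge s$ iff $\pi(x,\{x\})\le s$ for all $x$;*

(iii) *the $t$-clusters are pairwise disjoint for every $t$ iff, for all $A\ne\emptyset$ and $x\notin A$,*

$$\pi(x,A)\le\max\Big\{\min_{y\in A}\pi(x,\{x,y\}),\ \max_{y\in A}\pi(y,A)\Big\}. \tag{4.1}$$

*Proof.* The family of $t$-compact sets contains $\emptyset$, is closed under taking subsets, and grows with $t$. Its maximal members are the $t$-clusters. This gives (i). It also shows that $x$ lies in a $t$-cluster iff $\{x\}$ is $t$-compact, which gives (ii).

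Inequality (4.1) means that every upper bound $t$ of its right side also bounds its left side. By point-independence and (3.2), applied to $\{y\}$ and to $A$, it is equivalent to the following statement for all $t$:

$$\text{if $A$ and $\{x,y\}$ are $t$-compact and $y\in A$, then $A+x$ is $t$-compact.} \tag{4.2}$$

If the $t$-clusters are disjoint, those containing $A$ and $\{x,y\}$ share $y$ and so coincide. This gives (4.2). Conversely, assume (4.2), and let $t$-clusters $A$ and $B$ share an element $y$. For $x\in B$ the set $\{x,y\}$ is $t$-compact. Hence so is $A+x$, and $x\in A$ by maximality. Thus $B\subseteq A$, and $B=A$. ■

## 5. Summary

For a non-decreasing point-independent ultrametric ESD, take a minimal set $X$ with $x\in X\subseteq A+x$ on which $x$ retains the dissimilarity $\pi(x,A)$. The ultrametric inequality forces every other element of $X$ to be at least as dissimilar to $X$ as $x$ is. This one observation proves the representation theorem of Genkin and Muchnik, and it extends to ESD's that are not monotone. The descriptions of clusters, quasi-cores and generalized dendrograms then follow without elimination sequences or Galois correspondences.

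## References

BÉRCZI, K., BOROS, E., and MAKINO, K. (2023), "Hypergraph Horn Functions," arXiv:2301.05461.

GENKIN, A.V., and MUCHNIK, I.B. (1993), "Fixed Points Approach to Clustering," *Journal of Classification*, 10, 219-240.

KEMPNER, Y., and LEVIT, V.E. (2010), "Duality between Quasi-Concave Functions and Monotone Linkage Functions," *Discrete Mathematics*, 310, 3211-3218. Theorem numbers refer to arXiv:0808.3244.

KEMPNER, Y., MIRKIN, B., and MUCHNIK, I. (1997), "Monotone Linkage Clustering and Quasi-Concave Set Functions," *Applied Mathematics Letters*, 10(4), 19-24.

MALISHEVSKI, A.V. (1986), "About the Properties of the Ordinal Set Functions," in *All-Union Seminar for Optimization and its Applications*, Dushanbe, 151-152 (in Russian; cited after Genkin and Muchnik 1993).

MALISHEVSKI, A.V. (1998), "Properties of Ordinal Set Functions," in *Qualitative Models in the Theory of Complex Systems*, Moscow: Nauka, 169-173 (in Russian; cited after Kempner and Levit 2010).

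MULLAT, J.E. (1976, 1977), "Extremal Subsystems of Monotonic Systems, I, II, III," *Automation and Remote Control*, 37, 758-766, 1286-1294; 38, 89-96.

OXLEY, J. (2011), *Matroid Theory*, 2nd ed., Oxford: Oxford University Press.
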